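# The Threshold for Sublinear Worst-Case Recourse in k-Center Clustering Is 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grilnberger and Skarlatos [APPROX '26] showed that a k-center algorithm with approximation ratio below $\sqrt2$ can be forced to replace all $k$ centers after a single update. Their upper bound, with worst-case recourse 1 under insertions, has ratio $3+\sqrt5$. We ask at which ratio it becomes possible to replace only a vanishing fraction of the centers in every update. The answer is exactly 2, under insertions, deletions, or both. Our main result is a deterministic polynomial-time fully dynamic algorithm that maintains a 2-approximation in any metric space with worst-case recourse $o(k)$. A simple example shows that every smaller ratio forces recourse $k$. For ratio $2+\epsilon$ under insertions, we obtain worst-case recourse $O(k^{1-\delta})$ in polynomial time, where $\delta>0$ depends only on $\epsilon$, and $O_\epsilon(\sqrt k)$ with unrestricted running time.

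**Keywords and phrases** Consistent Clustering, k-Center, Worst-Case Recourse, Reconfiguration

## 1 Introduction

The k-center problem asks for at most $k$ *centers* in a set $P$ of $n$ points from a metric space, so that the largest distance from a point to its nearest center is as small as possible. Ratio 2 is achievable in polynomial time [6, 11], and every smaller constant is NP-hard [12]. In *consistent clustering* [15], an adversary changes $P$ one point at a time, and the centers should change little. The setting is *incremental* if points are only inserted, *decremental* if they are only deleted, and *fully dynamic* if both can happen.

**Worst-case recourse**

The *worst-case recourse* is the largest number of centers opened in response to one update. Recomputing from scratch gives ratio 2 with recourse $k$. Grilnberger and Skarlatos [7, Theorem 2] proved that recourse $k$ is unavoidable below ratio $\sqrt2$, whatever the running time. We ask where this obstruction ends.

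> *What is the smallest approximation ratio that can be maintained with worst-case recourse $o(k)$?*

### 1.1 Upper Bounds

In the incremental setting, recourse 1 has been achieved with ratios 8 [3, 5], 6 [5] and $3+\sqrt5\approx5.24$ [7]. In the decremental setting, it has been achieved with ratio 6 [5]. In the fully dynamic setting, Łącki et al. [14] obtain ratio 24 with recourse 2, and Forster and Skarlatos [5] obtain ratio 50 with recourse 1; see [8] for faster algorithms.

To our knowledge, no better ratios were known in general metrics even with worst-case recourse $o(k)$. The 8-approximation of Bhattacharya et al. [2] bounds the recourse in expectation against an oblivious adversary. The $(2+\epsilon)$-approximation of Bateni et al. [1] has no nontrivial recourse bound. We show that sublinear recourse is compatible with the static ratio itself.

▶ **Theorem 1.** *There is a deterministic fully dynamic algorithm that maintains at most $k$ centers for a point set in an arbitrary metric space, with the following guarantees:*

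- *The centers form a 2-approximate solution.*
- *The worst-case recourse is $O(k\log\log\log k/\log\log k)$.*
- *The worst-case update time is polynomial in $n$ and $k$.*

*The recourse improves to $O(k\log\log k/\log k)$ if there are only insertions, or if the bound on the update time is dropped.*

A slightly larger ratio saves a polynomial factor.

▶ **Theorem 2.** *For every $\epsilon\in(0,1)$, there is a deterministic fully dynamic $(2+\epsilon)$-approximation algorithm with worst-case recourse $O(k^{1-\delta})$, where $\delta=\Omega(\epsilon/\log(2/\epsilon))$. Its update time is polynomial if there are only insertions, and may be superpolynomial in $k$ otherwise.*

▶ **Theorem 3.** *For every $\epsilon\in(0,1)$, there is a deterministic incremental $(2+\epsilon)$-approximation algorithm, with unrestricted update time, whose worst-case recourse is $2^{O(\epsilon^{-1}\log^2(2/\epsilon))}\sqrt k$.*

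These recourse bounds do not depend on $n$ or on the aspect ratio, and they hold against an adaptive adversary.

We build on several known ideas. Moving gradually towards a recomputed solution gives worst-case recourse bounds for matchings [18], set cover [19] and bicriteria k-center [8]. Transformations between dominating sets were studied in [10]. Nested independent sets at several radii appear in [2], and working with only $O(\epsilon^{-1}\log(2/\epsilon))$ radii at a time comes from streaming algorithms [9, 16]. Our contribution is a gradual transformation that needs no additional center and loses nothing in the ratio, although the point set and the optimum change while it runs.

### 1.2 Lower Bounds

Kozma [13] showed that solutions that are nested over all $k$ cannot beat ratio 2, and [7] explains how such examples restrict algorithms with recourse 1. For recourse $k$, the argument of [7] uses two consecutive instances on the line whose good solutions are unique and disjoint. With the distances 1 and 2 familiar from hardness proofs [12], the same idea easily reaches every ratio below 2.

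▶ **Theorem 4.** *Let $k\ge2$ and $\alpha<2$. In general metrics, every incremental or decremental $\alpha$-approximation algorithm has worst-case recourse $k$.*

Theorems 1 and 4 answer our question: in all three settings, worst-case recourse $o(k)$ is possible if and only if the ratio is at least 2. We do not determine the optimal recourse at ratio 2 or $2+\epsilon$, and our bounds improve on $k$ only when $k$ is very large.

## 2 Preliminaries

Let $\mathrm{cost}(S)=\max_{p\in P}\mathrm{dist}(p,S)$, and let $R^*$ be the minimum cost of a set of at most $k$ points of the current set $P$. The recourse of an update is $|S\setminus S^{(\mathrm{old})}|$.

A set *$r$-covers* the points within distance $r$ of it. A set is *$r$-independent* if its pairwise distances exceed $r$. The *defect* $\mathrm{def}_r(D)$ is the least number of points whose removal makes $D$ $r$-independent. It does not increase when $D$ shrinks or $r$ decreases.

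▶ **Lemma 5** ([11]). *The set $P$ has a partition into at most $k$ parts of diameter at most $2R^*$. Hence, if $k+1$ points of $P$ have pairwise distances at least $r$, then $r\le2R^*$.*

Our algorithms use no other fact about $R^*$. Their guarantees therefore also hold against the improper optimum of [7], whose centers may lie outside $P$.

The next lemma is Gonzalez's argument [6] with some centers fixed in advance; compare [4, Section 7.1]. The *Gonzalez extension* of $I$ in $P'$ repeatedly adds the point of $P'$ farthest from the current set, until it has $k$ points or exhausts $P'$.

▶ **Lemma 6.** *Let $I\subseteq P'\subseteq P$, where $|I|\le k$ and the pairwise distances in $I$ are at least $r$ (with $r=\infty$ if $I=\emptyset$). Let $S$ be the Gonzalez extension of $I$ in $P'$, and let $c=\max_{p\in P'}\mathrm{dist}(p,S)$. Then $\min(r,c)\le2R^*$.*

**Proof.** If $c>0$, then $S$ and the next farthest point are $k+1$ points with pairwise distances at least $\min(r,c)$. ◀

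Our algorithms maintain a slowly changing set called the *guide*, which need not be a solution and may contain deleted points. After each update, they compute a solution close to the guide, called the *draft*.

▶ **Lemma 7.** *Suppose that at every time $t\ge0$ we have a guide $V_t$ and a draft $T_t\subseteq P_t$ with $|T_t|\le k$, such that*
$$|V_t|\le k+x,\qquad |T_t\setminus V_t|\le x,\qquad |V_{t+1}\setminus V_t|\le x.$$
*Then we can maintain centers $S_t\supseteq T_t$ with $|S_t|=\min(k,|P_t|)$ and worst-case recourse at most $4x+1$.*

**Proof.** Fill $T_t$ up to the required size, first from $V_t\cap P_t$, then from $S_{t-1}\cap P_t$, and then arbitrarily. If the last option is used, then $S_t\supseteq S_{t-1}\cap P_t$ and the recourse is at most 1.

Otherwise, every new center is the inserted point or belongs to $T_t\setminus V_t$, to $V_t\setminus V_{t-1}$, or to $(V_{t-1}\cap P_{t-1})\setminus S_{t-1}$. If the last set is nonempty, then $S_{t-1}$ consists of $k$ points of $T_{t-1}\cup V_{t-1}$. At least $k-x$ of them lie in $V_{t-1}$, so that set has at most $2x$ points. ◀

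## 3 Technical Overview

The algorithm for Theorem 1 works in short *phases*. At the beginning of a phase, it takes a snapshot of the point set and plans a sequence of guides leading from the old solution to a fresh one. Two obstacles arise. There is no room to keep both solutions, and one update can change $R^*$ arbitrarily while the plan is being executed.

**Good guides.** Fix a slack $s=k/m$. Suppose that for every radius $r$, the guide contains a set that is within $O(s)$ points of being both an $r$-cover and $r$-independent. Consider the radius at which the size of this set drops below $k-O(s)$. At that radius we have a cover with room for repairs. Just below it we have almost $k$ well-separated points, to which Lemma 6 applies. One of the two resulting solutions is a 2-approximation, and both are close to the guide.

**One radius.** To move between two such sets, we add the target in small batches. After each batch, we remove the other points one at a time and cover what they leave behind with independent points. The conflicts created by one batch are thus resolved before the next batch arrives.

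**All radii.** Each step at one radius requires a complete transformation at the next smaller radius. The length of the plan is therefore exponential in the recursion depth, and there may be $\Theta(n^2)$ radii.

We bound the depth as follows. If the transformation at radius $r$ ever has at most $s$ points beyond those fixed by the enclosing calls, we skip $r$. A draft can add these few points if they turn out to be needed. Every radius that is not skipped fixes more than $s$ further points. Hence the depth is $O(m)$ and the plan has length $m^{O(m)}$, which is far below $s$ when $m$ grows slowly with $k$.

**Deletions.** Deleting a few centers may uncover a large independent set. We look for such sets in advance and add them. This creates few conflicts compared with the number of points added.

## 4 Fully Dynamic k-Center with Sublinear Recourse

In this section, we prove Theorems 1 and 2. The algorithm has an *exact mode* for the former and a *grid mode* for the latter. In grid mode we prove ratio $2(1+\epsilon)$, which suffices after halving $\epsilon$. Let $L=1+\lceil\log_{1+\epsilon}(1/\epsilon)\rceil$.

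**Parameters**

For an integer $m\ge10$ chosen later, let $\Delta=2m$ in exact mode and $\Delta=L$ in grid mode. A phase consists of
$$d=(20m)^{4(\Delta+1)}$$
updates, and we require $d\le k^{1/4}$. Let $e=0$ if there are only insertions, and $e=d$ otherwise. Put
$$s=\Big\lceil\frac km\Big\rceil,\quad h=\Big\lfloor\frac s{16m}\Big\rfloor,\quad \gamma=\frac h{8k},\quad b=\Big\lfloor\frac s{2d+1}\Big\rfloor,\quad g=\Big\lfloor\frac{\gamma b}{2d}\Big\rfloor.$$
The requirement on $d$ gives $5s<k$, $k/h\le32m^2$, $d\le h\le s/2$, and $g\ge k/(2d^3)\ge1$.

**State of the algorithm**

The *snapshot* $Q$ is the point set at the beginning of the phase. The algorithm stores a *floor* $\rho\ge0$, a guide $V\subseteq Q$, and a set $\Lambda$ of radii. In exact mode, $\Lambda$ consists of $\rho$ and all larger pairwise distances in $Q$. In grid mode, $\Lambda=\{(1+\epsilon)^i\rho:0\le i<L\}$.

▶ **Definition 8** (safe set). *A set $D\subseteq Q$ is $(r,t)$-safe if, for every $Z\subseteq Q$ with $|Z|\le e$, there is a set $X\subseteq Q\setminus Z$ with $|X|\le t$ such that $(D\setminus Z)\cup X$ $r$-covers $Q\setminus Z$.*

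Supersets of safe sets are safe.

▶ **Definition 9** (ladder). *A ladder $A$ is a family of sets $A_r\subseteq Q$ indexed by radii, together with a base $\bar A$ that contains them all. Each $A_r$ is $(r,s)$-safe, and $A_r\supseteq A_{r'}$ whenever $r\le r'$.*

**Invariants**

- **Invariant 1:** Either $\rho=0$, or $Q$ contains $k+d+1$ points with pairwise distances at least $\rho$.
- **Invariant 2:** The guide has at most $k+3s$ points, and it gains at most $h$ points per update.
- **Invariant 3:** For every $r\in\Lambda$, the guide contains an $(r,2s)$-safe set $V_r$ with $\mathrm{def}_r(V_r)\le s$.

### 4.1 Fully Dynamic Algorithm

The operations below construct sets at given radii. If such a set has more than $k+2s$ points, the computation stops with an *overflow* at that radius. Sets grow by at most $s$ points at a time, so even an overflowing set has fewer than $2k$ points.

**Saturate Operation**

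The operation $\mathrm{Saturate}(D,r)$ splits $D$ into $\lceil|D|/g\rceil$ groups of size at most $g$. For each union $W$ of at most $2e$ groups, it does the following.

1. Let $U=\{p\in Q:\mathrm{dist}(p,D\setminus W)>r\}$.
2. For $j=0,\dots,2e$, greedily choose a maximal $r$-independent subset $U_j$ of $U\setminus(U_0\cup\dots\cup U_{j-1})$.
3. If some $U_j$ has at least $b$ points outside $D$, add $b$ of them to $D$, *mark* the points of $W$, and start over.

If no $W$ causes an addition, the operation returns $D$. Marks have no effect on the execution.

To *build a ladder* from a set along a list of radii, we saturate the set at these radii in decreasing order and record each result. The base is the final set, or the initial set if the list is empty.

**Exchange Operation**

The operation $\mathrm{Exchange}(D',D'',r)$ starts with $D=D'$ and $K=D'\cap D''$. While $K\ne D''$, it performs the following *stage*.

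1. Choose a batch $Y$ of $h$ points of $D''\setminus K$, or all of them if fewer remain. Add $Y$ to both $K$ and $D$.
2. List the points of $D\setminus K$. For each listed point $q$ in turn, replace $D$ by $\mathrm{Saturate}(D\setminus\{q\},r)$.

Finally, it removes $D\setminus D''$.

We view this as a sequence of single-point changes, where in Step 2 the new points are added *before* $q$ is removed. The output $D'=D_0,D_1,\dots,D_J=D''$ consists of every $h$-th set of this sequence and the last set. Thus $|D_i\triangle D_{i+1}|\le h$.

**Connect Operation**

Algorithm 1 produces guides leading from the base of one ladder to the base of another, while keeping a set $F$ fixed.

> **Algorithm 1** $\mathrm{Connect}(F,\tau,A,B)$
>
> 1. For each $r\in\Lambda$ with $r<\tau$, in decreasing order:
>    - Compute $(D_0,\dots,D_J)=\mathrm{Exchange}(A_r,B_r,r)$.
>    - If $|D_i\setminus F|\le s$ for some $i$, *skip* to the next radius.
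>    - Otherwise, let $C^0=A$ and $C^{J+1}=B$. For $1\le i\le J$, build a ladder $C^i$ from $D_{i-1}\cup D_i$ along the radii of $\Lambda$ below $r$. **Return** the concatenation of $\mathrm{Connect}(D_i,r,C^i,C^{i+1})$ for $i=0,\dots,J$.
> 2. **Return** $\bar A$, then $F$, and then the sets obtained by adding $\bar B\setminus F$ to $F$, $h$ points at a time.

#### 4.1.1 Beginning of a Phase

First we build a *target ladder* $B$ from $\emptyset$ along all pairwise distances of $Q$ and 0, stopping at an overflow. Let $\rho_B$ be the smallest radius whose saturation finished, and let $\bar B=B_{\rho_B}$. For any real $r\ge\rho_B$, let $B_r$ be the set recorded at the largest listed radius not exceeding $r$.

Let $Q^-$ and $B^-$ be the snapshot and the target ladder of the previous phase. In the first phase, take $Q^-=Q$ and $B^-=B$. The *source ladder* is
$$A_r=(B^-_r\cap Q)\cup(Q\setminus Q^-)\qquad\text{for } r\ge\rho_A:=\rho_{B^-},$$
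with base $\bar A=A_{\rho_A}$.

Set $\rho=\max(\rho_A,\rho_B)$ and compute $\mathrm{Connect}(\emptyset,\infty,A,B)$. If this overflows at radius $r$, raise $\rho$ to the smallest pairwise distance in $Q$ exceeding $r$, and try again.

The $i$-th update of the phase uses the $i$-th set of the resulting sequence as its guide, and the last set is repeated if necessary. The initial solution uses the first guide of the first phase.

#### 4.1.2 Adversarial Point Update

Let $Z=Q\setminus P$ and $N=P\setminus Q$. For $r\in\Lambda$, take $V_r$ from Invariant 3 and the corresponding $X$ from Definition 8. Then
$$P_r=(V_r\setminus Z)\cup X\cup N$$
$r$-covers $P$. Call $r$ *light* if $|V_r|\le k-3s$, and *heavy* otherwise. The draft is the cheapest of the following candidates.

- For each light $r$, take $P_r$.
- For each heavy $r$, remove from $V_r$ the points of $Z$ and at most $s$ further points, leaving an $r$-independent set of more than $k-5s$ points. Truncate it to $k$ points if necessary, and take its Gonzalez extension $G_r$ in $P$.
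- Take the Gonzalez extension of $\emptyset$ in $P_\rho$.

Every candidate has at most $k$ points, and at most $5s$ of them lie outside the guide. The centers are then chosen by Lemma 7.

### 4.2 Analysis of the Fully Dynamic Algorithm

#### 4.2.1 The Saturate and Exchange Operations

▶ **Lemma 10.** *At every moment of $\mathrm{Saturate}(D,r)$, the following hold.*

1. *Any two points of the current set that are within distance $r$, and are not both in the input, include a marked point.*
2. *The number of marked points is at most $\gamma$ times the number of added points.*

*The output is $(r,s)$-safe, even with $2e$ in place of $e$ in Definition 8.*

**Proof.** Each added block of $b$ points is $r$-independent and has distance more than $r$ from the current points outside $W$. Moreover, $|W|\le2dg\le\gamma b$. This proves both items.

Now let $D$ be the output, and let $|Z|\le2e$. Take $W$ to be the union of the groups meeting $Z$, and put $X=(U_0\cup\dots\cup U_{2e})\setminus(D\cup Z)$. Since this $W$ caused no addition, $|X|\le(2e+1)b\le s$.

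Consider $p\in Q\setminus Z$. If $p\notin U$, then $p$ is $r$-covered by $D\setminus W\subseteq D\setminus Z$. If $p$ lies in some $U_j$, then it belongs to $(D\setminus Z)\cup X$. Otherwise, by maximality, each of the $2e+1$ disjoint sets $U_j$ has a point within distance $r$ of $p$. One of these points is outside $Z$, and hence belongs to $(D\setminus Z)\cup X$. ◀

▶ **Observation 11.** *When a ladder is built from a set $D$, every set $D'$ arising at radius $r$ satisfies $\mathrm{def}_r(D'\setminus M)\le\mathrm{def}_r(D\setminus M)+h$ for every set $M$.*

**Proof.** At most $2\gamma k\le h$ points have been marked, and all saturations so far used radii at least $r$. Apply Lemma 10. ◀

▶ **Lemma 12.** *Let $D'$ and $D''$ be $(r,s)$-safe, and let $M$ be a set such that $\mathrm{def}_r(D'\setminus M)\le2h$ and $\mathrm{def}_r(D''\setminus M)\le2h$. Then every set $D$ arising in $\mathrm{Exchange}(D',D'',r)$, including an overflowing one, satisfies $\mathrm{def}_r(D\setminus M)\le7h$. If there is no overflow, then every $D_i$ is $(r,s)$-safe and contains $D'\cap D''$, and $J+1\le22(k/h)^2$.*

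**Proof.** Points of $K$ are never removed. Because additions precede removals, each set in the sequence contains $D'$, $D''$, or the output of a saturation. It is therefore safe.

A stage makes at most $2k$ removals, and hence at most $4k$ additions. There are at most $3k/h$ stages, followed by at most $2k$ removals. The sequence thus has at most $20k^2/h$ changes, which gives the bound on $J$. Also, each stage marks at most $4\gamma k=h/2$ points.

Extend $M$ by at most $4h$ points to a set $M^*$ such that $D'\setminus M^*$ and $D''\setminus M^*$ are $r$-independent. Call two distinct points within distance $r$ a *conflict*. In a given stage, call a point of $D$ *fresh* if it was most recently added by a saturation of this stage.

A conflict with a fresh point contains a point marked in this stage. This follows from Lemma 10, applied to the saturation that added the later of the two points. At the end of the stage, all points that are not fresh lie in $K\subseteq D''$. Hence, at that moment, every conflict meets $M^*$ or the marks of the stage.

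During a stage, consider a conflict that contains neither a fresh point nor a point of $Y$. It was present before the stage began, so it meets $M^*$ or the marks of the preceding stage, if there is one. Therefore all conflicts are destroyed by removing $M^*$, the marks of two stages, the batch $Y$, and the point $q$ awaiting removal. Outside $M$, these are at most $4h+h+h+1\le7h$ points. The final removals cannot increase the defect. ◀

#### 4.2.2 Proofs of the Invariants

▶ **Lemma 13.** *The source and the target are ladders with $\mathrm{def}_r(A_r)\le2h$ and $\mathrm{def}_r(B_r)\le h$. The initial floor $\max(\rho_A,\rho_B)$ satisfies Invariant 1.*

**Proof.** For $B$, apply Lemma 10 and Observation 11, noting that no pairwise distance of $Q$ lies strictly between consecutive listed radii. The first saturation uses the diameter of $Q$ as its radius. Its sets have at most $h+1$ points, so it finishes and $\rho_B$ is defined.

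If $\rho_B>0$, then the next listed radius overflowed with defect at most $h$. Thus $Q$ has more than $k+s\ge k+2d$ points with pairwise distances at least $\rho_B$. If $\rho_A>0$, the same holds for $Q^-$ and $\rho_A$, and at most $d$ of those points are missing from $Q$. This proves Invariant 1.

We have $\mathrm{def}_r(A_r)\le h+d\le2h$. For safety, let $Z\subseteq Q$ with $|Z|\le e$. Apply the last statement of Lemma 10 in the previous phase, to $B^-_r$ and the at most $2e$ points of $(Q^-\setminus Q)\cup(Z\cap Q^-)$. This covers the surviving points of $Q^-$. The points of $Q\setminus Q^-$ belong to $A_r$. ◀

▶ **Lemma 14.** *Consider a call $\mathrm{Connect}(F,\tau,A,B)$ at recursion depth $j\ge0$. Then $j\le\min(m+2,\Delta)$ and $F\subseteq\bar A\cap\bar B$. Moreover, there is a set $M$ with $|M|\le7hj$ such that:*

1. *The set $F\setminus M$ is $\tau$-independent.*
2. *For every $r\in\Lambda$ below $\tau$, we have $F\subseteq A_r\cap B_r$, $\mathrm{def}_r(A_r\setminus M)\le2h$, and $\mathrm{def}_r(B_r\setminus M)\le2h$.*

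**Proof.** Each recursive call enlarges $F$ by more than $s$ points, and $|F|\le k+2s$. Hence $j\le m+2$. Each recursive call also uses a smaller radius of $\Lambda$, so $j\le L$ in grid mode.

We prove the rest by induction. At the root, take $M=\emptyset$ and use Lemma 13. Suppose that a call recurses at radius $r$. By Lemma 12, each $D_i$ contains $F$, and adding at most $7h$ points to $M$ gives a set $M_i$ for which $D_i\setminus M_i$ is $r$-independent. We use $M_i$ for the $i$-th child.

A ladder of this child may be inherited. This happens for $A$ when $D_i=D_0=A_r$, and for $B$ when $D_i=D_J=B_r$. In that case, the containments follow from nestedness, and the defect bound follows from $M_i\supseteq M$.

Otherwise, the ladder is built from $D_i$ together with at most $h$ other points. Outside $M_i$, this initial set has defect at most $h$ at radius $r$, and so at all smaller radii. Observation 11 gives the bound $2h$. ◀

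▶ **Lemma 15.** *The computation at the beginning of a phase ends after at most $|Q|^2$ restarts, and Invariants 1–3 hold.*

**Proof.** *Invariant 1.* By Lemma 12 and the proof of Lemma 14, every set constructed at a radius $r$ in a call of depth $j$ has defect at most
$$7hj+9h\le16mh\le s.$$
An overflow at radius $r\ge\rho$ therefore gives more than $k+s$ points with pairwise distances exceeding $r$. So the raised floor exists and satisfies Invariant 1. Each restart moves $\rho$ to a larger pairwise distance of $Q$, which bounds the number of restarts.

*Invariant 2.* A call has at most $22(k/h)^2\le(20m)^4$ children, and a leaf call returns at most $2k/h+3\le(20m)^4$ guides. There are thus at most $d$ guides, so the phase ends with $\bar B$.

Within a leaf, each guide gains at most $h$ points, and each leaf starts with the set on which the preceding leaf ended. The first guide $\bar A$ has at most $d\le h$ points outside the last guide of the previous phase. No guide has more than $k+2s+d$ points.

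*Invariant 3.* Consider a guide, and let $(F_0,\tau_0),\dots,(F_t,\tau_t)$ be the first two arguments of the calls from the root to the leaf that returns it. The guide contains every $F_j$. Given $r\in\Lambda$, take the largest $j$ with $\tau_j\ge r$ and put $V_r=F_j$. By Lemma 14, $\mathrm{def}_r(F_j)\le7hj\le s$.

If $\tau_j=r$, then $F_j$ was produced by an exchange at radius $r$, and it is $(r,s)$-safe. Otherwise, the call at depth $j$ skipped $r$. Then some $(r,s)$-safe set $D$ satisfies $|D\setminus F_j|\le s$. Adding the surviving points of $D\setminus F_j$ to the set $X$ in Definition 8 shows that $F_j$ is $(r,2s)$-safe. ◀

#### 4.2.3 Approximation Ratio

▶ **Lemma 16.** *The draft has cost at most $2R^*$ in exact mode, and at most $2(1+\epsilon)R^*$ in grid mode.*

**Proof.** At most $d$ points of $Q$ have been deleted, so Invariant 1 and Lemma 5 give $\rho\le2R^*$.

Suppose that some radius is light, and let $r$ be the smallest one. The candidate $P_r$ has cost at most $r$, which suffices if $r=\rho$. Otherwise, the predecessor $r^-$ of $r$ in $\Lambda$ is heavy, and $G_{r^-}$ extends an $r^-$-independent subset of $Q$. In exact mode, the pairwise distances in this subset are at least $r$. Lemma 6 then gives
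$$\min\big(\mathrm{cost}(P_r),\mathrm{cost}(G_{r^-})\big)\le\min\big(r,\mathrm{cost}(G_{r^-})\big)\le2R^*.$$
In grid mode these distances exceed $r/(1+\epsilon)$, so the same argument loses a factor of $1+\epsilon$.

Now suppose that all radii are heavy. This is impossible in exact mode: the largest radius $r$ is at least the diameter of $Q$, so $|V_r|\le s+1$. In grid mode, the largest radius $r$ satisfies $\rho\le\epsilon r$. By Lemma 6, either $\mathrm{cost}(G_r)\le2R^*$ or $r\le2R^*$.

In the latter case, consider the last candidate. It covers $P_\rho$ within distance $2R^*$ by Lemma 6, and $P_\rho$ covers $P$ within distance $\rho\le2\epsilon R^*$. Its cost is therefore at most $2(1+\epsilon)R^*$. ◀

#### 4.2.4 Worst-Case Recourse and Update Time

**Proof of Theorems 1 and 2.** Lemma 16 gives the ratios. Lemma 7 with $x=5s$ gives worst-case recourse $O(k/m)$.

A phase performs polynomially many saturations. Each saturation has at most $5d^3$ groups, and so takes time $d^{O(e)}\cdot\mathrm{poly}(n,k)$. Our proofs name the points to be removed in every defect bound, and every set $X$ comes from the explicit construction in Lemma 10. Hence all other work takes polynomial time, provided that we store the distances within the last two snapshots. In particular, the update time is polynomial when $e=0$.

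In exact mode, $d=(20m)^{8m+4}$. The largest $m$ with $d\le k^{1/4}$ is $\Theta(\log k/\log\log k)$, which gives the last sentence of Theorem 1. If we instead require $d\le\sqrt{\log k}$, then $m=\Theta(\log\log k/\log\log\log k)$ and $d^{O(d)}=k^{o(1)}$. The update time is then polynomial with deletions as well.

In grid mode, take $\delta=1/(16(L+1))$ and $m=\lfloor k^\delta/20\rfloor$, so that $d\le k^{1/4}$.

Whenever these choices do not give $m\ge10$, the claimed recourse bound is $\Omega(k)$, and we simply rerun Gonzalez's algorithm after each update. ◀

## 5 Incremental k-Center with Square-Root Recourse

In this section, we prove Theorem 3, again with ratio $2(1+\epsilon)$. Optimal partitions of the snapshot allow us to shorten the plan to $O_\epsilon(k)$ single-point changes.

**State of the incremental algorithm**

A phase now consists of $d=\lceil\sqrt k\rceil$ insertions. The number $L$ and the snapshots $Q^-\subseteq Q$ are as before. Let $\rho$ be the least radius for which $Q$ has a partition into at most $k$ parts of diameter at most $\rho$. Since $Q\subseteq P$, Lemma 5 gives $\rho\le2R^*$ throughout the phase.

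For $1\le i\le L$, put $r_i=(1+\epsilon)^{i-1}\rho$. Compute by exhaustive search a partition $\mathcal C_i$ of $Q$ into the fewest parts of diameter at most $r_i$. Let $H_i$ be the graph on $Q$ in which two points are adjacent if they share a part of some $\mathcal C_j$ with $j\le i$.

A *chain* is a sequence $I_1\supseteq\dots\supseteq I_L$ in which each $I_i$ is independent in $H_i$ and $r_i$-covers $Q^-$. Note that $|I_1|\le|\mathcal C_1|\le k$, and that every maximal independent set of $H_i$ $r_i$-covers $Q$. Every guide will contain the set $I_1$ of a chain.

### 5.1 Approximation Ratio

▶ **Lemma 17.** *For every chain, at any time during the phase, there is a $2(1+\epsilon)$-approximate solution with at most $3d$ points outside $I_1$.*

**Proof.** Let $N=P\setminus Q^-$, so $|N|\le2d$. If $2R^*>r_L$, take the Gonzalez extension of $\emptyset$ in $I_1\cup N$. Its cost is at most $\rho+2R^*\le2(1+\epsilon)R^*$.

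Otherwise, let $i$ be the least index with $r_i\ge2R^*$. Then $r_i\le2(1+\epsilon)R^*$. If $|I_i|\le k-2d$, take $I_i\cup N$. We may therefore assume that fewer than $2d$ parts of $\mathcal C_i$ are missed by $I_i$.

Let $\mathcal P$ be a partition of $P$ into at most $k$ parts of diameter at most $r_i$. Let $\mathcal N$ consist of the at most $d$ parts that meet $P\setminus Q$. Join a part in $\mathcal N$ to a part in $\mathcal C_i$ if they intersect, and take a maximum matching in this bipartite graph.

Suppose that $u$ parts of $\mathcal N$ are unmatched. By the deficiency form of Hall's theorem [17], some $\mathcal A\subseteq\mathcal N$ has only $|\mathcal A|-u$ neighbors. Replacing $\mathcal A$ in $\mathcal P$ by these neighbors covers $Q$ with at most $k-u$ sets of diameter at most $r_i$. The optimality of $\mathcal C_i$ gives $|\mathcal C_i|\le k-u$.

Choose a common point from each matched pair, and a point from each unmatched part of $\mathcal N$. From each unmatched part of $\mathcal C_i$, choose a point, taken from $I_i$ if possible. These are at most $|\mathcal C_i|+u\le k$ points. They meet every part of $\mathcal C_i$ and of $\mathcal N$, so they $r_i$-cover $P$. At most $d+2d$ of them lie outside $I_i$. ◀

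### 5.2 Worst-Case Recourse

▶ **Lemma 18.** *Any two chains are connected by a sequence of chains with at most $3Lk$ steps. In each step, $I_1$ gains at most $(1+L^2)^L$ points and loses at most that many.*

**Proof.** Suppose that $I_1,\dots,I_i$ are maximal independent sets, and that $Y$ is independent in $H_i$. The operation $\mathrm{Repair}(i,Y)$ adds $Y$ to $I_i$, removes the $H_i$-neighbors of $Y$, and greedily makes $I_i$ maximal again. It then calls $\mathrm{Repair}(i-1,Y')$, where $Y'$ is the set of points that entered $I_i$. For $i=0$ it does nothing. The recursive call removes no point of the new $I_i$, because that set is independent in $H_{i-1}$.

Each point lies in at most $L$ parts, so at most $L|Y|$ points leave $I_i$. By the earlier maximality, every greedily added point shares a part with a removed point, and each such part receives at most one point. Hence $|Y'|\le(1+L^2)|Y|$. A repair that starts with one point thus obeys the claimed bound.

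First we make all sets of a chain maximal. For $i=1,\dots,L$, while some point $p$ can be added to $I_i$ without violating independence, add it and call $\mathrm{Repair}(i-1,\{p\})$. After each step, the sets of smaller index are maximal, $I_i$ has grown, and the other sets are unchanged. So we still have a chain. This takes at most $Lk$ steps.

Next we connect two chains $I$ and $I'$ whose sets are all maximal. For $i=L,\dots,1$, while there is a point $p\in I'_i\setminus I_i$, call $\mathrm{Repair}(i,\{p\})$. No point of $I'_i$ leaves $I_i$. In particular, for $i<L$, the set $I_{i+1}=I'_{i+1}$ stays inside $I_i$. After at most $k$ steps we have $I_i\supseteq I'_i$, and equality follows from maximality.

Apply the first procedure to the source, then the second procedure, and finally the first procedure for the target in reverse. ◀

**Proof of Theorem 3.** Fix a farthest-first order of each snapshot, and let $\Gamma(Q)$ consist of the first $k$ points in the order of $Q$. Let $A_i$ be the shortest prefix of the order of $Q^-$ that $r_i$-covers $Q^-$. Define $B_i$ in the same way for $Q$. These prefixes are $r_i$-independent, so they form two chains. Moreover, $A_1\subseteq\Gamma(Q^-)$ and $B_1\subseteq\Gamma(Q)$.

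The phase starts with the guide $\Gamma(Q^-)$. Shrink it to $A_1$, follow Lemma 18 to $B_1$, and then add the remaining points of $\Gamma(Q)$ one at a time. After the initial shrinking there are at most $4Lk$ steps, which we spread evenly over the $d$ insertions.

Every guide has at most $k$ points and gains at most $(1+L^2)^L\lceil4Lk/d\rceil$ points per insertion. Lemma 17 supplies the drafts. By Lemma 7, the worst-case recourse is $2^{O(L\log L)}\sqrt k$, as claimed. ◀

## 6 Lower Bound on Worst-Case Recourse

**Proof of Theorem 4.** Define a graph with vertices $a_i,x_i,x'_i$ for $1\le i\le k$, and $b_i,y_i$ for $1\le i<k$. Its edges are $a_ix_i$ and $a_ix'_i$ for $i\le k$, the edges $a_ib_i$, $b_iy_i$ and $y_ia_k$ for $i<k$, and the edge $b_1a_k$. A further vertex $p^+$ is adjacent to all $x_i$ and $x'_i$. Adjacent vertices have distance 1, and all other pairs have distance 2. A solution has cost below 2 exactly when it is a dominating set.

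Without $p^+$, a dominating set of at most $k$ vertices has exactly one vertex in each set $\{a_i,x_i,x'_i\}$, and that vertex must be $a_i$. Thus $\{a_1,\dots,a_k\}$ is the only such dominating set.

This set does not dominate $p^+$. Hence, when $p^+$ is present, every dominating set of at most $k$ vertices contains $p^+$. Its other vertices lie one each in the disjoint closed neighborhoods of $a_1,\dots,a_{k-1}$. Among the vertices of these neighborhoods, only $b_i$ dominates $y_i$. So the only possibility is $\{p^+,b_1,\dots,b_{k-1}\}$, and this set is dominating.

Both instances have $R^*=1$, and their unique $\alpha$-approximate solutions are disjoint. Inserting or deleting $p^+$ therefore forces recourse $k$. ◀
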